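# The Exceptional Sets of Stegall's Variational Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which subsets of a Banach space with separable dual occur as the set of bad linear perturbations in Stegall's variational principle or, equivalently, as the set where a continuous convex function is not Fréchet differentiable. They are the $F_\sigma$ sets that can be covered by countably many zero sets of linearly open differences of Lipschitz convex functions. In every Hilbert space, separable or not, the same holds with the loci $\{d_P=2d_Q>0\}$ of pairs of distance functions as covering sets. An example shows that images of hyperplanes under uniform homeomorphisms would not suffice.

## 1 Introduction

Stegall's variational principle [14] uses linear perturbations to produce a *strong minimizer*, that is, a minimizer to which every minimizing sequence converges in norm. Loewen and Wang [8, Theorem 4.2] prove it in the following form.

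**Theorem 1.1** *Let $X$ be an Asplund space, let $S\subset X^*$ be closed, bounded and convex, and let $\varphi\colon X^*\to\mathbb R\cup\{+\infty\}$ be norm lower semicontinuous with $\inf_S\varphi$ finite. Then the set*
$$E(\varphi,S):=\{x\in X:\varphi+x\text{ has no strong minimizer on }S\}$$
*is meager.*

We call the sets $E(\varphi,S)$ *exceptional*. Write $N(f)$ for the set where a function $f$ is not Fréchet differentiable. The generalized Šmulyan test [8, Lemma 4.1] says that $E(\varphi,S)=N(f)$ for the Lipschitz convex function $f(x)=-\inf_S(\varphi+x)$. Every Lipschitz convex $f$ arises in this way, with $\varphi(p)=f^*(-p)$ and $S$ a large ball. So the exceptional sets are the Fréchet nondifferentiability sets of Lipschitz convex functions.

Much is known about their size. When $X^*$ is separable, Preiss and Zajíček showed that they are $\sigma$-porous [12] and even angle small [13], and Lindenstrauss and Preiss [7] showed that they are $\Gamma$-null. Zajíček [18] obtained an upper estimate in nonseparable Asplund spaces. In the other direction, every ball small subset of $\ell_2$ lies in some $N(f)$ with $f$ convex [13], and the complement of such an $N(f)$ can be Aronszajn null [9]. These results leave a gap. To our knowledge, the problem of an exact description has been open since [13], even in $\ell_2$; see [4, Chapter 4] and [19] for background.

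The Gâteaux problem is better understood. In a separable Banach space, a set lies in the Gâteaux nondifferentiability set of a continuous convex function if and only if countably many graphs of differences of Lipschitz convex functions cover it (Zajíček [16]). In $\mathbb R^n$, Pavlica [10] showed that every $F_\sigma$ set so covered is exactly a nondifferentiability set.

In this paper we describe the Fréchet nondifferentiability sets when $X^*$ is separable (Theorem 3.4). Zajíček's graphs must be replaced by hypersurfaces given *implicitly*, as zero sets of linearly open differences of Lipschitz convex functions. The only other condition is that the set be $F_\sigma$. In an arbitrary Hilbert space we give a description by distance functions alone (Theorem 4.1). In separable Hilbert space, the sufficient condition of Preiss and Zajíček becomes necessary once the radius of the balls may be a concave function (Theorem 4.2). Like Zajíček's theorem, these results specify the sets by a generating family, and Section 5 shows that two simpler families do not suffice. We do not treat general nonseparable Asplund spaces.

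**Notation** Spaces are real and nonzero, and affine functions are continuous. The slope of an affine function $\ell$ is $\nabla\ell$. We write $\mathbb B_t[x]$ for a closed ball, $d_P$ for the distance to a nonempty set $P$, and $N_G(f)$ for the Gâteaux nondifferentiability set of $f$. LUR abbreviates locally uniformly rotund. A set is *negligible* if it lies in $N(f)$ for some continuous convex $f\colon X\to\mathbb R$.

**Differentiability** Let $f$ be continuous and convex. Then $N(f)$ is $F_\sigma$, and $x\notin N(f)$ exactly when $f(x+h)+f(x-h)-2f(x)=o(\|h\|)$ [11, Propositions 1.23 and 1.25]. Since these second differences are nonnegative, we have two rules.

**(D1)** If $f\le g$ and $f(x)=g(x)$, and $g$ is Fréchet differentiable at $x$, then so is $f$.

**(D2)** If the $f_n$ are convex, $f_n(0)=0$ and $\sum\operatorname{Lip}f_n<\infty$, then $N(\sum f_n)=\bigcup N(f_n)$.

The supremum of the affine minorants of $f$ with slope of norm at most $n$ agrees with $f$ on every open set where $f$ is $n$-Lipschitz. Together with (D2), this shows that every negligible set lies in $N(f)$ for a Lipschitz convex $f$, and that countable unions of negligible sets are negligible.

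A sequence of affine minorants $\ell_k$ of $f$ is *tight at $x$* if $\ell_k(x)\to f(x)$. Weak* cluster points of its slopes are subgradients of $f$ at $x$. The Šmulyan test [2] takes the following form.

**(D3)** $x\notin N(f)$ if and only if the slopes of every sequence tight at $x$ converge in norm.

Let $N_\infty(f)$ be the set of points at which the slopes of some tight sequence have no norm-convergent subsequence. At any other point of $N(f)$, the slopes of some tight sequence have two norm cluster points, so there are two subgradients. Hence
$$N(f)=N_G(f)\cup N_\infty(f).\tag{1.1}$$

## 2 Covering by Implicit Hypersurfaces

**Definition 2.1** A function is *d.c.* if it is the difference of two Lipschitz convex functions.

(a) A *d.c. graph* is a set $\{y+\psi(y)e:y\in Y\}$, where $Y$ is a closed subspace, $X=Y\oplus\mathbb Re$ with $e\neq0$, and $\psi$ is d.c. on $Y$.

(b) An *implicit d.c. hypersurface* is a set $u^{-1}(0)$, where $u\colon X\to\mathbb R$ is d.c. and *linearly open*: for some $c>0$,
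$$u(\mathbb B_t[x])\supset[u(x)-ct,\,u(x)+ct]\qquad\forall x\in X,\ t>0.$$

(c) An *escape set* is a set $\{x:\sup_n\ell_n(x)\text{ is not attained}\}$, where the $\ell_n$ are affine and
$$\sup_n\ell_n(0)<\infty,\qquad \sup_n\|\nabla\ell_n\|<\infty,\qquad \inf_{m\ne n}\|\nabla\ell_m-\nabla\ell_n\|>0.$$

The functions in (b) are Lipschitz quotient maps in the sense of [3]. Every d.c. graph is an implicit d.c. hypersurface: take $u(y+te)=t-\psi(y)$. A different example on $\ell_2$ is $u(x)=\sup_nx_{2n}-\sup_nx_{2n+1}$, which vanishes on the whole negative cone.

**Theorem 2.2** *Suppose $X^*$ is separable. The following assertions about $A\subset X$ are equivalent:*

(i) *$A$ is negligible.*

(ii) *Countably many implicit d.c. hypersurfaces cover $A$.*

(iii) *Countably many d.c. graphs and escape sets cover $A$.*

We build the hypersurfaces from pairs of nonempty families $\mathcal L^+,\mathcal L^-$ of affine functions with slopes of norm one and finite suprema $g^\pm:=\sup\mathcal L^\pm$. Call such a pair *transversal* if for each $\ell$ in either family there is a unit vector $e$ such that
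$$\langle\nabla\ell-\nabla m,e\rangle\ge\tfrac16\quad\text{for every $m$ in the other family.}\tag{2.1}$$

**Lemma 2.3** *For a transversal pair, $\{g^+=g^-\}$ is an implicit d.c. hypersurface.*

**Proof** The function $u=g^+-g^-$ is d.c. Given $x\in X$ and $t>0$, choose $\ell\in\mathcal L^+$ with $\ell(x)>g^+(x)-t/42$, and then $e$ as in (2.1). We have
$$g^+(x+te)\ge\ell(x)+t\langle\nabla\ell,e\rangle,\qquad g^-(x+te)\le g^-(x)+t\langle\nabla\ell,e\rangle-t/6.$$
So $u(x+te)\ge u(x)+t/7$. Exchanging the families gives a point of $\mathbb B_t[x]$ where $u\le u(x)-t/7$. The intermediate value theorem finishes the proof. ■

The next proof starts, as in [13] and [16], by grouping points whose subgradients are close. On $N_\infty(f)$ we then use the standard selection of an almost biorthogonal sequence to obtain one separated sequence of slopes that serves every point of the group.

**Proposition 2.4** *Suppose $X^*$ is separable and $f$ is Lipschitz and convex. Each of $N_G(f)$ and $N_\infty(f)$ is a countable union of nonempty bounded sets $A$ with the following property. There are a function $g=\lambda(f-a)$, with $\lambda>0$ and $a\in X^*$, and a transversal pair of families of minorants of $g$, such that*

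(a) *$g^+=g^-=g$ on $A$;*

(b) *at each point of $A$, $g$ has a subgradient of norm less than $1/10$.*

*For the pieces of $N_\infty(f)$, in addition,*

(c) *the two families are the even and the odd terms of a sequence $(\ell_n)$ with $\ell_n<g$ on $X$ and $\|\nabla\ell_m-\nabla\ell_n\|\ge1/6$ for $m\ne n$. Moreover, $\ell_n(x_n)>g(x_n)-2/n$ for a sequence $(x_n)$ in $A$ that clusters at every point of $A$.*

**Proof** Below, $\lambda$ ranges over the positive rationals, $a$ over a countable dense subset of $X^*$, and $b$ over a countable dense subset of the dual unit sphere. We group points by the parameters assigned to them and by an integer bound on their norm.

**Claim 1** The assertion holds for $N_G(f)$.

At $x\in N_G(f)$ there are distinct subgradients $p^+,p^-$. Choose $\lambda,a,b$ so that $q^\pm=\lambda(p^\pm-a)$ satisfy $\|q^\pm\mp2b\|<1/10$. For $|s|\le2$, the functional
$$q(s)=\tfrac{2+s}4\,q^++\tfrac{2-s}4\,q^-$$
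is a subgradient of $g$ at $x$, and $\|q(s)-sb\|<1/10$. Taking $s=0$ gives (b). By continuity there are $s^-<0<s^+$ with $\|q(s^\pm)\|=1$, and then $\|q(s^\pm)\mp b\|<1/5$.

Let $\mathcal L^\pm$ consist of all affine minorants of $g$ whose slope has norm one and lies within $1/5$ of $\pm b$. Then (a) holds. If $e$ is a unit vector with $\langle b,e\rangle>1/2$, then (2.1) holds with $e$ for members of $\mathcal L^+$, and with $-e$ for members of $\mathcal L^-$.

**Claim 2** For $x\in N_\infty(f)$ we can choose $\lambda,a$ so that $g$ has a sequence tight at $x$ whose slopes $p_k$ satisfy
$$\|p_k\|=1,\qquad p_k\xrightarrow{w^*}p\in\partial g(x),\qquad\|p\|<\tfrac1{10}.\tag{2.2}$$

Bounded subsets of $X^*$ are weak* metrizable. So some sequence tight for $f$ at $x$ has slopes converging weak* to a subgradient while staying a positive distance from it. Choose $\lambda$ so that this distance becomes at least $2$, and then $a$ so that the limit $p$ has norm less than $1/10$. The slopes now have norm greater than one. Convex combinations with the supporting affine function of slope $p$ give (2.2).

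**Claim 3** If (2.2) holds and $V\subset X^*$ is a finite-dimensional subspace, then $\operatorname{dist}(p_k,V)>1/3$ for large $k$.

Let $d=\liminf\operatorname{dist}(p_k-p,V)$. By local compactness of $V$, there is $v\in V$ with $\|p_k-p-v\|\to d$ along a subsequence. Weak* lower semicontinuity of the norm gives $\|v\|\le d$. Since $\|p_k-p\|>9/10$, we get $2d\ge9/10$. Thus
$$\liminf\operatorname{dist}(p_k,V)\ge\tfrac9{20}-\tfrac1{10}>\tfrac13.$$

**Claim 4** The assertion holds for $N_\infty(f)$.

Let $A$ be one of the groups given by Claim 2, so that (b) holds. Choose $x_n\in A$ so that both the even and the odd terms cluster at every point of $A$. We construct minorants $\ell_n$ and unit vectors $e_n$ by induction.

At step $n$, let $V=\operatorname{span}\{\nabla\ell_m:m<n\}$, and take the tight sequence of Claim 2 at $x_n$. A sufficiently late term $\ell$ satisfies
$$\ell(x_n)>g(x_n)-\tfrac1n,\qquad\operatorname{dist}(\nabla\ell,V)>\tfrac13,\qquad|\langle\nabla\ell,e_m\rangle|<\tfrac16\quad(m<n).$$
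Put $\ell_n=\ell-1/n$. As $V$ is weak* closed, there is a unit vector $e_n$ annihilated by $V$ with $\langle\nabla\ell_n,e_n\rangle>1/3$.

The construction gives $\langle\nabla\ell_n-\nabla\ell_m,e_n\rangle\ge1/6$ for all $m\ne n$. So the even and the odd terms form a transversal pair, and (c) holds. Finally,
$$0<g(x)-\ell_n(x)\le\tfrac2n+(1+\operatorname{Lip}g)\|x-x_n\|,$$
which gives (a). ■

**Proof of Theorem 2.2** Suppose $A\subset N(f)$ with $f$ Lipschitz and convex. Then (ii) follows from (1.1), Proposition 2.4 and Lemma 2.3. By (a) and (c), each piece of $N_\infty(f)$ lies in an escape set. Zajíček's theorem [16] covers $N_G(f)$ by countably many d.c. graphs, and (iii) follows.

Conversely, let $u=f_1-f_2$ be linearly open, with $f_1,f_2$ Lipschitz and convex. Put $f_3=\max\{f_1,f_2\}$, so that $|u|=2f_3-f_1-f_2$. If all three functions were Fréchet differentiable at a zero of $u$, then $|u|$ would have Fréchet derivative zero there. This contradicts linear openness. So $u^{-1}(0)\subset\bigcup_iN(f_i)$, and implicit d.c. hypersurfaces, including d.c. graphs, are negligible. The escape set of $(\ell_n)$ lies in $N_\infty(\sup_n\ell_n)$, so it is negligible too. ■

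## 3 Prescribing the Exceptional Set

To pass from inclusion to equality, we smooth a convex function off a closed set while keeping its singularities on that set. We use the following hypothesis.

**(R)** $X$ has an equivalent LUR norm, and an equivalent norm whose dual norm is LUR.

It holds in every Hilbert space, and whenever $X^*$ is separable [6, Chapter II].

**Lemma 3.1** *Assume* (R).

(i) *For each closed $F\subset X$ there are Lipschitz convex functions with $\omega\le\psi\le\omega+1$ and $\{\omega=\psi\}=F$.*

(ii) *Each Lipschitz convex function is a uniform limit of Fréchet differentiable convex minorants.*

**Proof** (i) We may assume $F\neq\varnothing$. Let $|\cdot|$ be an equivalent LUR norm, and put $\omega(x)=(1+|x|^2)^{1/2}$. Let $\psi$ be the supremum of all affine $\ell$ with $\ell\le\omega+1$ on $X$ and $\ell\le\omega$ on $F$. Then $\psi$ is Lipschitz and convex, $\omega\le\psi\le\omega+1$, and $\psi=\omega$ on $F$.

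Let $x\notin F$, and let $\ell$ support $\omega$ at $x$. To prove $\psi(x)>\omega(x)$, it suffices to show $\inf_F(\omega-\ell)>0$. If this fails, convexity gives points $z_j$ at a fixed positive distance from $x$ with $(\omega-\ell)(z_j)\to0$. Then
$$\omega(x)+\omega(z_j)-2\omega\big(\tfrac{x+z_j}2\big)\to0.$$
Since $(1+t^2)^{1/2}$ is strictly convex and strictly increasing for $t\ge0$, we get $|z_j|\to|x|$ and $|x+z_j|\to2|x|$. So $z_j\to x$, a contradiction.

(ii) This is standard. Let $|\cdot|$ have LUR dual norm $|\cdot|_*$, and let $k$ be Lipschitz and convex. The functions $k_\lambda(x)=\inf_y\{k(y)+\lambda|x-y|^2\}$ increase uniformly to $k$ as $\lambda\to\infty$, and $k_\lambda^*=k^*+|\cdot|_*^2/(4\lambda)$. Any $p\in\partial k_\lambda(x)$ minimizes $k_\lambda^*-x$, and the slopes $p_j$ of a sequence tight at $x$ form a minimizing sequence. By convexity of $k^*$,
$$|p|_*^2+|p_j|_*^2-2\big|\tfrac{p+p_j}2\big|_*^2\to0.$$
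Hence $p_j\to p$, and (D3) applies. ■

The next proof uses a locally finite smooth substitute for a supremum, a familiar device in renorming theory.

**Theorem 3.2** *Assume* (R). *For every Lipschitz convex $f$ and every closed $F\subset X$, there is a Lipschitz convex $h$ with*
$$N(f)\cap F\subset N(h)\subset F.$$

**Proof** Take $\omega,\psi$ from Lemma 3.1, and put $f_0=f+\omega$ and $\delta=\psi-\omega$. For each $n\ge1$, the function $f_0+\delta/n$ is Lipschitz and convex. Choose a Fréchet differentiable convex $k_n$ with
$$f_0+\frac\delta n-\frac1{n^2}\le k_n\le f_0+\frac\delta n.\tag{3.1}$$
Define
$$J(x,t)=t+\sum_{n=1}^\infty n^2\big((k_n(x)-t)^+\big)^2,\qquad h(x)=\inf_{t\in\mathbb R}J(x,t).$$
The extended-valued function $J$ is jointly convex, so $h$ is convex.

**Claim 1** $f_0\le h\le f_0+\delta$.

The series vanishes at $t=f_0(x)+\delta(x)$, which gives the upper bound. Keeping only its $n$th term gives $J(x,t)\ge k_n(x)-1/(4n^2)$. Letting $n\to\infty$ gives the lower bound.

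Thus the convex function $h$ is within $1$ of a Lipschitz function, so it is Lipschitz. It touches $f_0$ from above on $F$. By (D1) and (D2), $N(f)\cap F\subset N(h)$.

**Claim 2** $h$ is Fréchet differentiable at each $x\notin F$.

As $\delta(x)>0$, (3.1) gives $m$ with $\tau:=k_m(x)-1/(2m^2)>f_0(x)$. On $(-\infty,\tau]$, the function $t+m^2(k_m(x)-t)^2$ is nonincreasing, and so are the other terms of the series. Hence the infimum defining $h(x)$ can be taken over $t\ge\tau$.

On that interval only finitely many terms are nonzero, because $k_n\le f_0+1/n$. Since also $J(x,t)\ge t$, the infimum is attained at some $t_0\ge\tau$. The same bound on $k_n$ and the continuity of $f_0$ show that all but finitely many terms of $J(\cdot,t_0)$ vanish on a neighborhood of $x$. So $J(\cdot,t_0)$ is Fréchet differentiable at $x$. It touches $h$ from above there, and (D1) applies. ■

**Corollary 3.3** *Under* (R), *a set is exceptional if and only if it is a negligible $F_\sigma$ set.*

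**Proof** Necessity was noted in Section 1. Suppose $A=\bigcup F_n\subset N(f)$, with each $F_n$ closed and $f$ Lipschitz and convex. Theorem 3.2 gives $h_n$ with $N(h_n)=F_n$. Normalize so that $h_n(0)=0$ and $\operatorname{Lip}h_n\le2^{-n}$. Then $A=N(\sum h_n)$ by (D2). ■

Combining this with Theorem 2.2 gives our main result.

**Theorem 3.4** *Suppose $X^*$ is separable. The following assertions about $A\subset X$ are equivalent:*

(i) *$A=E(\varphi,S)$ for some $\varphi$ and $S$ as in Theorem 1.1.*

(ii) *$A=N(f)$ for some continuous convex $f\colon X\to\mathbb R$.*

(iii) *$A$ is $F_\sigma$, and countably many implicit d.c. hypersurfaces cover it.*

(iv) *$A$ is $F_\sigma$, and countably many d.c. graphs and escape sets cover it.*

A finite-dimensional space has no escape sets, so there the equivalence of (ii) and (iv) is Pavlica's theorem.

**Existence and Uniqueness** The two kinds of sets in (iv) correspond to two ways in which a minimization problem can fail.

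**Corollary 3.5** *Suppose $X^*$ is separable, and let $\varphi,S$ range over the data of Theorem 1.1.*

(i) *The sets $\{x:\varphi+x\text{ has no minimizer on }S\}$ generate the same $\sigma$-ideal as the escape sets.*

(ii) *The sets $\{x:\varphi+x\text{ has more than one minimizer on }S\}$ generate the same $\sigma$-ideal as the d.c. graphs.*

**Proof** Let $f(x)=-\inf_S(\varphi+x)$. A minimizing sequence $(p_k)$ for $\varphi+x$ gives the sequence $-\varphi(p_k)-\langle p_k,\cdot\rangle$, which is tight at $x$. If there is no minimizer, then $(p_k)$ has no convergent subsequence. So $x\in N_\infty(f)$, and Proposition 2.4 applies.

Conversely, given $(\ell_n)$ as in Definition 2.1(c), let $\varphi(-\nabla\ell_n)=-\ell_n(0)$, with $\varphi=+\infty$ elsewhere, and let $S$ be a large ball. Then $\varphi$ is lower semicontinuous, and minimizers fail to exist exactly on the escape set.

The set in (ii) lies in $N_G(f)$. It equals $N_G(f)$ when $\varphi(p)=f^*(-p)$ and $S$ is a large ball. So (ii) restates [16]. ■

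## 4 The Hilbert Space Case

Let $H$ be a Hilbert space, identified with its dual. For nonempty $P\subset H$ we use Asplund's continuous convex function [1]
$$F_P(x):=\|x\|^2-d_P(x)^2=\sup_{z\in P}\big(2\langle x,z\rangle-\|z\|^2\big).$$
If $z_k\in P$ and $\|x-z_k\|\to d_P(x)$, then the vectors $2z_k$ are the slopes of a sequence tight at $x$.

**Theorem 4.1** *Let $H$ be any Hilbert space. A set $A\subset H$ is negligible if and only if it is covered by countably many sets of the form*
$$\{x:d_P(x)=2d_Q(x)>0\},\qquad\varnothing\ne P,Q\subset H.\tag{4.1}$$
*It is exceptional if and only if it is also $F_\sigma$.*

**Proof** The last sentence follows from the first and Corollary 3.3.

Let $x$ belong to (4.1), and put $d=d_Q(x)$. The convex functions $3\|\cdot\|^2+F_P$ and $4F_Q$ agree at $x$. Their maximum has two sequences tight at $x$, with slopes $6x+2z_k$ and $8w_k$, where $\|z_k-x\|\to2d$ and $\|w_k-x\|\to d$. The distances of these slopes from $8x$ tend to $4d$ and $8d$. Interlacing the sequences and using (D3), we see that (4.1) is negligible.

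Conversely, let $f$ be Lipschitz and convex, and let $p(x)$ be its subgradient of least norm at $x$. At each point of $N(f)$, the slopes of some tight sequence stay a positive distance from $p(x)$. By considering the integer multiples of $f$, it suffices to cover the set of points where this distance is at least $3$. The Yosida approximations $p_j$ of $\partial f$ are $j$-Lipschitz and converge pointwise in norm to $p$ [5, Proposition 2.6]. So we may restrict further to the set $A$ of such points where $\|p_j-p\|<1/4$, for a fixed $j$.

We decompose $A$ as in the proof of Stone's paracompactness theorem. Well-order the open balls $U_\alpha$ of radius $1/(8j)$, and put
$$A_{i,\alpha}=\{x\in A:\mathbb B_{1/i}[x]\subset U_\alpha\}\setminus\bigcup_{\beta<\alpha}U_\beta.$$
These sets cover $A$. For fixed $i$, their mutual distances are at least $\delta:=1/i$.

Fix $i$. Choose $x_\alpha$ in each nonempty $A_{i,\alpha}$, and put $g_\alpha=f-\langle p(x_\alpha),\cdot\rangle$. At each $x\in A_{i,\alpha}$, the function $g_\alpha$ has the subgradient $p(x)-p(x_\alpha)$, of norm less than $3/4$. It also has a tight sequence with slopes of norm greater than $2$. Taking convex combinations, we obtain for each $\kappa\in\{1,2\}$ a sequence tight at $x$ whose slopes have norm exactly $\kappa$.

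Now fix an integer multiple $R$ of $\delta/10$, and put
$$B_\alpha=\{x\in A_{i,\alpha}:\delta/10<R-g_\alpha(x)\le\delta/5\},\qquad B=\bigcup_\alpha B_\alpha.$$
As $i$ and $R$ vary, these countably many sets $B$ cover $A$. Assume $B\ne\varnothing$, and define $r=R-g_\alpha$ on $B_\alpha$. Let $P_\kappa$ consist of all points
$$z=x+\kappa^{-2}(R-\ell(x))\nabla\ell,$$
where $x\in B_\alpha$ for some $\alpha$, and $\ell\le g_\alpha$ is affine with $\|\nabla\ell\|=\kappa$ and $R-\ell(x)\le\delta/2$.

For such a point, $\ell(z)=R$ and $\|z-x\|=(R-\ell(x))/\kappa$. For $y\in B_\alpha$ we have
$$\|z-y\|\ge(R-\ell(y))/\kappa\ge r(y)/\kappa.$$
For $y\in B\setminus B_\alpha$ we have $\|z-y\|\ge\delta/2\ge r(y)/\kappa$. Along a tight sequence, $\|z-x\|\to r(x)/\kappa$. Hence $d_{P_\kappa}=r/\kappa$ on $B$, and $B\subset\{d_{P_1}=2d_{P_2}>0\}$. ■

**Separable Hilbert Space** Let $r\colon H\to\mathbb R$ be positive on $A$. We call $A$ *ball porous with radius $r$* if for every $x\in A$ and $\eta>0$ there is $z\in H$ such that
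$$\|z-x\|<r(x)+\eta\qquad\text{and}\qquad\|z-y\|\ge r(y)\quad\forall y\in A.$$
Countable unions of sets that are ball porous with constant radii are the ball small sets of [13]. The connection between d.c. graphs and nonunique nearest points, which (ii) and (iv) below extend, is due to Zajíček [17].

**Theorem 4.2** *For a subset $A$ of a separable Hilbert space, the following are equivalent:*

(i) *$A$ is negligible.*

(ii) *$A$ is covered by countably many equidistant sets $\{d_P=d_Q\}$ with $\operatorname{dist}(P,Q)>0$.*

(iii) *$A$ is a countable union of sets, each ball porous with a concave radius of Lipschitz constant less than one.*

(iv) *$A$ is covered by countably many d.c. graphs and countably many sets $\{x:x\text{ has no nearest point in }P\}$, where $P$ is nonempty and uniformly separated.*

**Proof** Assume (i). We may suppose that $A$ is a piece from Proposition 2.4. Choose $C$ with $\|x\|+|g(x)|+2\le C$ on $A$, and let $R=13C$. For $x\in A$ and $\ell\in\mathcal L^\pm$ with $\ell(x)\ge g(x)-2$, put
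$$z=z(x,\ell)=x+(R-\ell(x))\nabla\ell.$$
Then $\ell(z)=R$, so
$$\|z-x\|=R-\ell(x),\qquad\|z-y\|\ge R-\ell(y)\ge R-g(y)\quad\forall y\in H.\tag{4.2}$$
Also $\|z-R\nabla\ell\|\le C$. Slopes at distance at least $1/6$ therefore give points at distance at least $C/6$.

Let $P^\pm$ be the set of points obtained from $\mathcal L^\pm$. By (4.2) and Proposition 2.4(a), $d_{P^+}=d_{P^-}=R-g$ on $A$. This proves (ii).

Let $g_0$ be the supremum of the affine minorants of $g$ with slope of norm less than $1/10$. Then $g_0=g$ on $A$ by (b), and $A$ is ball porous with radius $R-g_0$. This proves (iii).

For (iv), [16] deals with the pieces of $N_G(f)$. For a piece of $N_\infty(f)$, the set $P=\{z(x_n,\ell_n):n\ge1\}$ is uniformly separated. By (4.2) and (c), $d_P=R-g$ on $A$. This distance is never attained, because $\ell_n<g$.

Conversely, (D3) shows that the equidistant sets in (ii) lie in $N(F_{P\cup Q})$, and that a point with no nearest point in a uniformly separated $P$ lies in $N(F_P)$. So (ii) and (iv) each imply (i).

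Finally, let $A\ne\varnothing$ be ball porous with a concave $\theta$-Lipschitz radius $r$, where $\theta<1$. Put $P=\{z:\|z-y\|\ge r(y)\ \forall y\in A\}$, so that $d_P=r$ on $A$. The function $G=\|\cdot\|^2-(r^+)^2$ is convex, since it is the supremum of the convex functions $\|\cdot\|^2-(m^+)^2$ over the affine majorants $m$ of $r$.

At $x\in A$ we have $G(x)=F_P(x)$. Taking $m$ to touch $r$ at $x$ gives the subgradient $2x-2r(x)\nabla m$ of $G$, which is within $2\theta r(x)$ of $2x$. But $F_P$ has a tight sequence whose slopes are at distance tending to $2r(x)$ from $2x$. Hence $A\subset N(\max\{G,F_P\})$. ■

## 5 Sharpness of the Description

One might hope to replace implicit hypersurfaces by hypersurfaces that become flat in some chart. This fails even for charts that are only uniform homeomorphisms, meaning bijections that are uniformly continuous in both directions. The obstruction is the absence of fine uniformly continuous partitions of unity with values in $\ell_1$, found by Zahradník [15]. We prove the version needed here by a standard estimate on the discrete cube.

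**Theorem 5.1** *Let $(a_n)$ be dense in $\ell_2$. The closed set*
$$A=\{(x,y)\in\ell_2\oplus\ell_2:|y_n|\le\|x-a_n\|^2\ \ \forall n\}$$
*is exceptional. It cannot be covered by countably many images of closed hyperplanes under uniform homeomorphisms of $\ell_2\oplus\ell_2$.*

**Proof** The function $f(x,y)=\sup_n(y_n+2\langle x,a_n\rangle-\|a_n\|^2)$ is continuous and convex. At $(x,y)\in A$, each term is at most $\|x\|^2$. The terms tend to $\|x\|^2$ along any subsequence with $a_n\to x$, and their slopes are uniformly separated. So $A\subset N(f)$, and Corollary 3.3 applies.

Suppose a covering exists. By Baire's theorem, there are an open set $U$ meeting $A$ and a uniform homeomorphism $\Phi$ that maps $A\cap U$ into a hyperplane. Truncating and shrinking the second coordinate, we find $(x^0,y^0)\in A\cap U$ such that $y^0$ has finite support $I$ and $|y^0_n|<\|x^0-a_n\|^2$ for $n\in I$. Choose $\rho\in(0,1)$ with $\mathbb B_{4\rho}[(x^0,y^0)]\subset U$ and
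$$|y^0_n|+\rho\le\|x-a_n\|^2\qquad(n\in I,\ \|x-x^0\|\le2\rho).\tag{5.1}$$

Put $s=\rho/12$. Conjugating by $\Phi$ a short translation normal to the hyperplane, we get a uniformly continuous map $W$ and a number $\gamma>0$ such that
$$\|W(z)-z\|\le s^2,\qquad\operatorname{dist}(W(z),A\cap U)\ge\gamma\qquad\forall z\in A\cap U.$$

**Claim 1** There is a uniformly continuous $v\colon\mathbb B_\rho[x^0]\to\ell_2$ with $\|v\|\ge\gamma$ everywhere, each of whose coordinates has support of diameter at most $\rho/2$.

For $x\in\mathbb B_\rho[x^0]$ we have $(x,y^0)\in A\cap U$. Write $W(x,y^0)=(\xi,y^0+w(x))$. Obtain $\tilde w$ from $w(x)$ by setting to zero the coordinates $n$ with $\|x-a_n\|\le2s$.

Then $(\xi,y^0+\tilde w)\in A\cap U$. For $n\in I$ the required inequality follows from (5.1). For other $n$, either $\tilde w_n=0$ or $|\tilde w_n|\le s^2\le\|\xi-a_n\|^2$. Consequently $\|w(x)-\tilde w\|\ge\gamma$.

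Let $\chi\colon[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. The functions $v_n(x)=w_n(x)\chi(\|x-a_n\|/s)$ have the stated properties.

**Claim 2** No such $v$ exists.

Consider the $k$-dimensional discrete cube $x^0+\rho k^{-1/2}\{-1,1\}^k$. Any two vertices at which a given $v_n$ is nonzero differ in at most $k/16$ coordinates. Fix one such vertex, if there is one, and orient all edges $(a,b)$ away from it. Each vertex starts at most $k$ edges, and each vertex where $v_n\ne0$ ends at most $k/16$ edges. By the Cauchy–Schwarz inequality,
$$\sum_{(a,b)}|v_n(a)v_n(b)|\le\frac k4\sum_av_n(a)^2,$$
and therefore
$$\sum_{(a,b)}\big(v_n(a)-v_n(b)\big)^2\ge\frac k2\sum_av_n(a)^2.$$
Sum over $n$. There are $k2^{k-1}$ edges, so some edge has $\|v(a)-v(b)\|\ge\gamma$. Its length is $2\rho/\sqrt k$, and $k$ is arbitrary. This contradicts uniform continuity. ■

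**Constant Radii** The concave radii in Theorem 4.2 cannot be replaced by constants, even if Lipschitz graphs are allowed as well. We recall examples of this kind being attributed to Konyagin, and claim no priority for the phenomenon.

**Proposition 5.2** *Let $K$ be the middle-thirds Cantor set, and let $(a_n)$ be dense in $K$. The closed set*
$$A=\{(x,y)\in K\times\ell_2:|y_n|\le|x-a_n|^{5/3}\ \ \forall n\}$$
*is exceptional in $\mathbb R\oplus\ell_2$. It is not covered by a ball small set and countably many graphs of Lipschitz functions over hyperplanes.*

**Proof** The function $d_K^{-1/3}$ is locally integrable, since $2<3^{2/3}$. Let $g$ be a convex $C^1$ function whose derivative is a primitive of $2d_K^{-1/3}$, and let $\ell_n$ be its tangent at $a_n$. Since $d_K(t)\le|t-a_n|$, we have $g(x)-\ell_n(x)\ge|x-a_n|^{5/3}$. As in Theorem 5.1, it follows that $A\subset N(f)$ for $f(x,y)=\sup_n(y_n+\ell_n(x))$. So $A$ is exceptional.

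Ball porosity with a constant radius passes to closures and subsets. If a covering existed, Baire's theorem would therefore give a nonempty portion $A\cap U$ that lies in a Lipschitz graph or is ball porous with a constant radius $r$. Choose $(x,y)$ in this portion so that $y$ has finite support, $x$ is a two-sided limit point of $K$, and $|y_n|<|x-a_n|^{5/3}$ for all $n$.

Whenever $q$ has finite support and $s\in\mathbb R$, there are arbitrarily small $t\ne0$ with $(x,y)+t(s,q)\in A\cap U$. So the chord directions of $A\cap U$ are dense, which excludes a Lipschitz graph.

In the ball porous case, for each $\eta>0$ there is a unit vector $(s,q)$ such that
$$\langle(s,q),\Delta\rangle\le\eta+\|\Delta\|^2/(2r)\qquad\text{whenever }(x,y)+\Delta\in A\cap U.\tag{5.2}$$
Along some sequence $\eta\to0$, either $s\ge0$ throughout or $s\le0$ throughout. The two cases are symmetric, so assume $s\ge0$.

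Take a small $\tau>0$ with $x+\tau\in K$, and put $\sigma=(\tau/2)^{5/3}$. Let $q^1$ be the restriction of $q$ to $\{n:|x-a_n|\ge\tau/2\}$, and let $q^2=q-q^1$. For $\tau$ small, independently of $q$, we can use both $\Delta=(0,\sigma q^1)$ and $\Delta=(\tau,\sigma q^2)$ in (5.2). Adding the two inequalities gives
$$\sigma\le s\tau+\sigma\|q\|^2\le2\eta+\tau^2/r.$$
Letting $\eta\to0$ yields $(\tau/2)^{5/3}\le\tau^2/r$, which is false for small $\tau$. ■
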